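\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbf{E}}
\newcommand{\RD}{\bar R^{p_e}_{\mathrm{DUCompM}}(n,m)}
\newcommand{\RP}{\bar R^{p_e}_{\mathrm{PF}}(n,m)}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title{Sphere Packing and the Asymptotic Redundancy of\\ Universal Compression of Distributed Identical Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two separated sources share an unknown parameter of fixed dimension $d$. A sequence of length $n$ from one source is compressed, with error probability at most $p_e$, for a decoder that has memorized a sequence of length $m$ from the other. Beirami and Fekri stated an upper bound on the average minimax redundancy of this problem, without a matching converse. We determine this redundancy up to a vanishing term for smooth memoryless and Markov families with positive transition probabilities and a compact convex parameter set. Code lengths are real-valued, and the decoder may use its memory to find the end of a codeword. Put $L=\ln\max\{n,1/p_e\}$ and $\rho^2=2L(1/n+1/m)$. If $p_e$, $\rho$ and $np_e\rho$ tend to zero, the redundancy in nats is
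\[
\frac d2\ln\Big(1+\frac nm\Big)+\frac d2\ln\frac{L}{\pi e}-\ln\delta_d-np_eh_{\min}+o(1),
\]
where $\delta_d$ is the optimal center density of sphere packings in $\mathbb R^d$ and $h_{\min}$ is the least entropy rate in the family. For $p_e=o(1/n)$ this is strictly below the earlier bound when $d\le8$, and it shows that the earlier bound cannot hold when $d\ge11$. If the whole codebook must be prefix-free, $p_e\le1/n$, $\rho\to0$ and the entropy rate is not constant, we prove that the redundancy is at least $\frac12\ln n-O(1)$ however long the memory is.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A receiver that collects data from several places often holds information that the current sender lacks. When this information is correlated with the new data symbol by symbol, the Slepian-Wolf theorem shows that the sender's ignorance costs nothing in rate~\cite{SW}. A different situation arises when the receiver has stored a sequence $y^m$ from one server and now expects a sequence $x^n$ from a mirror of it. The two sequences obey the same statistical model and are independent given that model. The stored sequence is useful only because the model is unknown. It can therefore reduce the overhead of universal compression, which is about $\frac d2\ln n$ for a model with $d$ parameters~\cite{CB,Atteson}. The question is how much of this overhead can be removed when the encoder never sees $y^m$.

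Beirami and Fekri~\cite{BF} introduced this problem under the name Universal Compression of Distributed Identical Sources (UC-DIS). They found that a memory shared by both ends reduces the overhead to about $\frac d2\ln(1+n/m)$. They also found that a memory at the decoder alone is useless unless some error probability $p_e$ is permitted. Their main theorem, given with a proof sketch, bounds the further penalty in that case by $\frac d2\ln(1+\frac2d\ln\frac1{p_e})$. The same penalty appears for sources with correlated parameters in~\cite{BFcorr}. The lower bound available there is the one for a shared memory, and it contains no penalty term. The later paper~\cite{BFjour} treats almost lossless coding without side information and then concentrates on strictly lossless codes. We know of no converse showing that the penalty is necessary.

In this paper, we prove matching upper and lower bounds for smooth Markov families of fixed dimension with positive transition probabilities. When $p_e=o(1/n)$ and $\ln(1/p_e)=o(\min\{n,m\})$, the penalty is $\frac d2\ln\ln\frac1{p_e}$ plus a constant, and the constant is determined by the densest sphere packing in dimension $d$. The result improves the bound of~\cite{BF} in small dimensions and corrects it in large ones. It also describes how the answer changes once $p_e$ exceeds $1/n$.

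Several ingredients come from earlier work. Decoding within an ellipsoid around the maximum likelihood (ML) estimate from $y^m$ is the idea of~\cite{BF}. Coding with side information by coloring or by cosets is classical~\cite{AO,PR}, and fractional colorings are used for this purpose in~\cite{Malak}. That packing density governs very reliable signaling in Gaussian noise is also classical~\cite{CS}; see~\cite{IZF} for finite-dimensional bounds. We use the maximized-likelihood code of~\cite{Shtarkov,Rissanen}, and the observation that a variable-length code saves length by giving up on some sequences~\cite{Han,KPV}. Our converse contains a two-codeword argument in the spirit of~\cite{SGB}.

Sec.~\ref{sec:background} fixes the sources and codes, and Sec.~\ref{sec:setup} states the problem. The results are given in Sec.~\ref{sec:results}, discussed in Sec.~\ref{sec:discussion}, and proved in Sec.~\ref{sec:analysis}. Sec.~\ref{sec:conclusion} concludes.

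\section{Background Review}
\label{sec:background}
Lengths and entropies are in nats unless bits are specified. Let $\mc A$ be a finite alphabet. A source of order $q\ge0$ emits the letter $a$ with probability $W_\theta(a|s)$, where the state $s\in\mc A^q$ consists of the last $q$ letters. The initial state is fixed and known. We write $\mu_\theta$ for the resulting law and $H_n(\theta)$ for the entropy of $n$ letters. Except in Proposition~\ref{prop:simplex}, we assume the following.
\begin{itemize}
\item The map $\theta\mapsto W_\theta$ is defined on an open set $\mc O\subset\mathbb R^d$, $d\ge1$. It is $C^3$ and injective, its derivative is injective, and every $W_\theta(a|s)$ is positive.
\item The parameter set $\Theta\subset\mc O$ is compact and convex, with nonempty interior.
\end{itemize}
The usual memoryless and Markov families satisfy these conditions away from the boundary of their parameter spaces. Let $P_\theta(s,a)$ be the stationary law of a state and the next letter. The entropy rate and the Fisher information matrix are
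\[
h(\theta)=-\sum_{s,a}P_\theta(s,a)\ln W_\theta(a|s),\qquad
\mc I(\theta)=-\sum_{s,a}P_\theta(s,a)\nabla^2\ln W_\theta(a|s).
\]
The matrix $\mc I(\theta)$ is positive definite. Put $\|z\|_\theta^2=z^{T}\mc I(\theta)z$ and $h_{\min}=\min_\Theta h$.

Next, we specify the codes. A decoder holding $y\in\mc A^m$ reads a stream that begins with the codeword of $x\in\mc A^n$. It succeeds if it outputs $x$ and stops at the end of that codeword. It can succeed on a set $G_y$ of sequences exactly when their codewords are distinct and none is a prefix of another. Equivalently, the dyadic intervals of these codewords are disjoint. As in~\cite{BF}, we ignore the integer constraint on lengths. We do so by allowing arbitrary intervals, as in arithmetic coding.

\begin{definition}
A code consists of nonempty half-open intervals $J(x)\subset[0,1)$, $x\in\mc A^n$, and sets $G_y\subset\mc A^n$, $y\in\mc A^m$, such that for each $y$ the intervals $J(x)$, $x\in G_y$, are pairwise disjoint. Its length function is $l(x)=-\ln|J(x)|$. The code is \emph{binary} if all its intervals are dyadic. It is \emph{globally prefix-free} if any two of its intervals are equal or disjoint.
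\end{definition}

The scheme of~\cite{BF} encodes each sequence within its own region of the parameter space, so it imposes the prefix condition only on sequences that the decoder must tell apart. The two prefix conditions correspond to the restricted and unrestricted inputs of Alon and Orlitsky~\cite{AO}. Both reduce to Kraft's inequality when no errors are allowed.

Finally, let $\nu(K)$ be the largest number of points at mutual distances at least $2$ in a closed $d$-dimensional cube of side $K$. The limit
\[
\delta_d=\lim_{K\to\infty}\nu(K)/K^d
\]
is the optimal center density of sphere packings in $\mathbb R^d$~\cite{CS}. Repeating an optimal configuration with period $K+2$ shows that periodic packings approach $\delta_d$.

\section{Problem Setup}
\label{sec:setup}
The sequences $X\in\mc A^n$ and $Y\in\mc A^m$ are drawn independently from $\mu_\theta$, for an unknown $\theta\in\Theta$. Following~\cite{BF}, we distinguish three strategies.
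\begin{itemize}
\item UComp compresses $X$ without using $Y$.
\item UCompM gives $Y$ to both the encoder and the decoder.
\item DUCompM gives $Y$ only to the decoder and permits an error probability $p_e$.
\end{itemize}
Our subject is DUCompM. A code is \emph{admissible} if $\Pr_\theta\{X\notin G_Y\}\le p_e$ for every $\theta\in\Theta$. Its redundancy at $\theta$ is $R_n(l,\theta)=\E_\theta l(X)-H_n(\theta)$. The average minimax redundancy is
\[
\RD=\inf_{\text{admissible codes}}\ \sup_{\theta\in\Theta}R_n(l,\theta).
\]
We write $\RP$ for the infimum over admissible globally prefix-free codes.

The family is fixed, $n\to\infty$, and $m$ and $p_e$ may depend on $n$. Define
\begin{equation}
r=\frac{nm}{n+m},\qquad L=\ln\max\Big\{n,\frac1{p_e}\Big\},\qquad\rho=\sqrt{\frac{2L}{r}}.
\end{equation}
The condition $\rho\to0$ says that $L=o(\min\{n,m\})$. It places no upper limit on $m$.

\section{Performance Evaluation of UC-DIS:\\ Results on the Average Minimax Redundancy}
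\label{sec:results}
For reference, the redundancy of UComp is $\frac d2\ln n+O(1)$~\cite{CB,Atteson}. The bound stated for DUCompM in~\cite[Theorems 2 and 4]{BF} is, in nats and up to $O(1/n+1/m)$,
\begin{equation}
\frac d2\ln\Big(1+\frac nm\Big)+\frac d2\ln\Big(1+\frac2d\ln\frac1{p_e}\Big),
\label{eq:old}
\end{equation}
where the first term is the value given there for UCompM. Our main result replaces~\eqref{eq:old} by an equality.

\begin{theorem}
\label{thm:main}
Suppose that $p_e\to0$ and $\rho\to0$. Then
\begin{equation}
\RD=\frac d2\ln\Big(1+\frac nm\Big)+\frac d2\ln\frac L{\pi e}-\ln\delta_d-np_eh_{\min}+\xi_n,
\label{eq:main}
\end{equation}
where $-O(1+np_e\rho)\le\xi_n\le o(1)$. If also $np_e\rho\to0$, then $\xi_n\to0$. Binary codes attain the upper bound to within one bit.
\end{theorem}

Given $\rho\to0$, the condition $np_e\rho\to0$ holds whenever $p_e=O(1/n)$. If $m\ge n$, it holds whenever $p_e=o(1/\sqrt{n\ln n})$.

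The next theorem concerns the stronger prefix condition.

\begin{theorem}
\label{thm:pf}
Suppose that $p_e\le1/n$, that $\rho\to0$, and that $h$ is not constant on $\Theta$. Then
\begin{equation}
\RP\ge\frac12\ln n+\frac{d-1}2\ln\Big[\Big(1+\frac nm\Big)L\Big]-O(1).
\label{eq:pf}
\end{equation}
The bound is attained up to $O(1)$ for memoryless sources on $d+1$ letters, parametrized by $d$ letter probabilities, if $\Theta$ does not contain the uniform distribution.
\end{theorem}

Finally, for memoryless sources and at the precision $O(1)$, neither the positivity assumption nor the condition $\rho\to0$ is needed.

\begin{proposition}
\label{prop:simplex}
For the family of all memoryless sources on $d+1$ letters, uniformly in $n\ge2$, $m\ge1$ and $0\le p_e\le1/n$,
\[
\RD=\frac d2\ln\min\Big\{n,\ \Big(1+\frac nm\Big)\ln\frac1{p_e}\Big\}+O(1).
\]
\end{proposition}

\section{Discussion on the Results}
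\label{sec:discussion}
According to Theorem~\ref{thm:main}, the redundancy grows at least like $\frac d2\ln L$ when $p_e=O(1/n)$ and $\rho\to0$, however large the memory is. Thus the loss from separating the encoders is unavoidable, and it is unbounded.

To compare with~\cite{BF}, let $p_e=o(1/n)$ and $\rho\to0$. Then~\eqref{eq:main} minus~\eqref{eq:old} converges to
\[
\gamma_d=\frac d2\ln\frac d{2\pi e}-\ln\delta_d .
\]
The known optimal packings~\cite{CS,Hales,Viazovska,CKMRV} give the following values.
\begin{center}
\begin{tabular}{c|ccccc}
$d$&1&2&3&8&24\\\hline
$\delta_d$&$1/2$&$1/(2\sqrt3)$&$1/(4\sqrt2)$&$1/16$&$1$\\
$\gamma_d$ (bits)&$-1.05$&$-1.30$&$-1.26$&$-0.38$&$5.89$
\end{tabular}
\end{center}
The lattices $D_4,D_5,E_6,E_7$ have center densities $\frac18,\frac1{8\sqrt2},\frac1{8\sqrt3},\frac1{16}$, so $\gamma_d<0$ for all $d\le8$. In the other direction, Blichfeldt proved that a packing covers at most a fraction $\frac{d+2}2\,2^{-d/2}$ of space~\cite{Blichfeldt}. With Stirling's formula this gives
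\[
\gamma_d\ge\frac d2\ln2-\ln\frac{d+2}2-\frac12\ln(\pi d)-\frac1{6d},
\]
which is positive for every $d\ge11$. In these dimensions~\eqref{eq:old} is not an upper bound. For memoryless sources on $256$ letters it is too small by more than $115$ bits in the limit. The sketch in~\cite{BF} partitions the parameter space into ellipsoids. Ellipsoids do not tile space when $d\ge2$, and $\delta_d$ accounts for the gaps between them.

For $p_e>1/n$, the quantity $L$ stays at $\ln n$. It is then best to keep the probability of confusing two parameter values near $1/n$, and to spend the rest of the error budget on sending nothing. This produces the term $-np_eh_{\min}$, which is absent from~\eqref{eq:old}.

Theorem~\ref{thm:pf} shows that the prefix convention matters. In a globally prefix-free code, the length of a codeword already reveals the entropy rate to high accuracy, so one of the $d$ parameters is paid for in full. For $m=n$ and $p_e=n^{-2}$, such codes need $\frac12\ln n$, whereas~\eqref{eq:old} is of order $\ln\ln n$. Hence~\eqref{eq:old} has the correct order here only under the weaker convention, which is that of Theorem~\ref{thm:main}.

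All of our results are asymptotic with $d$ fixed. They do not describe the range $d\gg\ln(1/p_e)$, which includes the numerical examples of~\cite{BF}.

\section{Technical Analysis}
\label{sec:analysis}
\subsection{Preliminary Estimates}
The positive constants $c,C$ may change from line to line. They depend only on the family and on the fixed numbers $\eta,K$ introduced below. All estimates are uniform in the parameter and in the code, and $n$ is large. Until Sec.~\ref{sec:simplex} we assume $p_e\to0$ and $\rho\to0$. Note that $\ln n\le L\le n$ and $n\rho^2\ge2L$.

Fix a compact convex set $\Theta^+\subset\mc O$ whose interior contains $\Theta$. On $\Theta^+$ the transition probabilities lie in $[c,1-c]$, and $P_\phi$, $h(\phi)$ and $\mc I(\phi)$ are Lipschitz. In particular, $h_{\min}>0$, and $e^{-Ck}\le\mu_\phi(x)\le e^{-ck}$ for $x\in\mc A^k$.

The \emph{type} $\hat P_x$ of $x\in\mc A^k$ is the empirical law of its pairs $(s,a)$. There are at most $(k+1)^C$ types. The log-likelihood
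\[
\ell_x(\phi)=\ln\mu_\phi(x)=k\sum_{s,a}\hat P_x(s,a)\ln W_\phi(a|s)
\]
depends on $x$ only through its type. Let $\hat\theta_x$ maximize $\ell_x$ over $\Theta^+$, and put $t_\theta(x)=|\hat P_x-P_\theta|$. The first lemma collects standard facts in the uniform form that we need.

\begin{lemma}
\label{lem:basic}
Let $\theta\in\Theta$, $x\in\mc A^k$, $t=t_\theta(x)$ and $S_x=\nabla\ell_x(\theta)$.
\begin{enumerate}
\item[(a)] $\mu_\theta\{t>u\}\le Ce^{-cku^2}$ for all $u>0$, and $H_k(\theta)=kh(\theta)+O(1)$.
\item[(b)] Under $\mu_\theta$, the vector $S_x$ is a sum of bounded martingale differences with predictable covariance $k(\mc I(\theta)+O(t))$.
\item[(c)] $\nabla^2\ell_x(\phi)=-k\big(\mc I(\theta)+O(t+|\phi-\theta|)\big)$ for $\phi\in\Theta^+$.
\item[(d)] $|\hat\theta_x-\theta|\le Ct$, and $\hat\theta_x-\theta=\mc I(\theta)^{-1}S_x/k+O(t^2)$.
\item[(e)] As $k\to\infty$, $k\,\E_\theta\|\hat\theta_X-\theta\|_\theta^2\to d$ and $\E_\theta[\ell_X(\hat\theta_X)-\ell_X(\theta)]\to d/2$.
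\end{enumerate}
\end{lemma}
\begin{proof}
The $q$-step transition probabilities of the state chain are bounded below, so its Poisson equation has uniformly bounded solutions. Each coordinate of $k(\hat P_x-P_\theta)$ is therefore a martingale with bounded increments, plus $O(1)$. Azuma's inequality and taking expectations give (a).

The increments $\nabla\ln W_\theta(a|s)$ have conditional mean zero. Their predictable covariance is linear in $\hat P_x$ and equals $k\mc I(\theta)$ at $P_\theta$, which gives (b). Part (c) follows from the formula for $\ell_x$ and smoothness.

Injectivity of the parametrization and of its derivative gives $|W_\phi-W_\theta|\ge c|\phi-\theta|$ on $\Theta^+$. By Pinsker's inequality,
\[
0\le\big(\ell_x(\hat\theta_x)-\ell_x(\theta)\big)/k\le-c|\hat\theta_x-\theta|^2+Ct|\hat\theta_x-\theta|,
\]
so $|\hat\theta_x-\theta|\le Ct$. If $t$ is below a small constant, then $\hat\theta_x$ is interior and $\nabla\ell_x(\hat\theta_x)=0$. Part (c) then yields the expansion in (d), and also
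\[
\ell_x(\hat\theta_x)-\ell_x(\theta)=\tfrac k2\|\hat\theta_x-\theta\|_\theta^2+O(kt^3).
\]
For larger $t$ both expansions hold by boundedness. Since $\E_\theta t^j=O(k^{-j/2})$ for $j\le4$ by (a), part (e) follows from (b) and (d).
\end{proof}

We record two consequences. Since $n,m\ge r$, there is a constant $A$ such that
\begin{equation}
\Pr\nolimits_\theta\{t_\theta(X)>A\rho\}+\Pr\nolimits_\theta\{t_\theta(Y)>A\rho\}\le Ce^{-3L}.
\label{eq:A}
\end{equation}
Further, if $x\in\mc A^n$ and both $t_\theta(x)$ and $|\phi-\theta|$ are $O(\rho)$, then Taylor's formula at $\hat\theta_x$ gives
\begin{equation}
\mu_\phi(x)=\mu_{\hat\theta_x}(x)\exp\Big(-\frac n2(1+O(\rho))\|\phi-\hat\theta_x\|_\theta^2\Big).
\label{eq:gauss}
\end{equation}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:main}}
Fix $\eta\in(0,1)$. For $\psi\in\Theta^+$, define the decoding ellipsoid
\[
\mc S(\psi)=\{\phi:\|\phi-\psi\|_\psi\le(1+2\eta)\rho\}.
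\]
Call $x\in\mc A^n$ \emph{regular} if $t_\theta(x)\le A\rho$ for some $\theta\in\Theta$.

\begin{lemma}
\label{lem:tail}
For every $\theta\in\Theta$, with probability at least $1-e^{-(1+\eta)L}$, the sequence $X$ is regular and $\hat\theta_X\in\mc S(\hat\theta_Y)$.
\end{lemma}
\begin{proof}
Let $Z=\mc I(\theta)^{-1/2}(S_X/n-S_Y/m)$. Outside the two events in~\eqref{eq:A}, $X$ is regular, and Lemma~\ref{lem:basic}(d) gives
\[
\|\hat\theta_X-\hat\theta_Y\|_{\hat\theta_Y}=|Z|+O(\rho^2).
\]
Hence there is a fixed finite set of unit vectors, depending on $\eta$ and $d$, such that $\hat\theta_X\notin\mc S(\hat\theta_Y)$ forces $z\cdot Z\ge(1+\eta)\rho$ for some $z$ in the set.

Each $z\cdot Z$ is a sum of $n+m$ martingale differences of size $O(1/r)$. Outside the same two events, its predictable variance is at most $(1+O(\rho))/r$. Freedman's inequality~\cite{Freedman} states that a martingale starting at zero, with increments bounded by $\kappa$, reaches $u$ with predictable variance at most $v$ with probability at most $\exp(-u^2/(2v+2\kappa u))$. For $u=(1+\eta)\rho$ this is $\exp(-(1-o(1))(1+\eta)^2L)$. A union bound and~\eqref{eq:A} finish the proof.
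\end{proof}

Partition $\mathbb R^d$ into cubes of side $b=\rho L^{-1/4}$. A \emph{cell} is such a cube that contains $\hat\theta_x$ for some regular $x$. Cells lie within $O(\rho)$ of $\Theta$, and there are $O(n^{d/2})$ of them. For a cell $V$ with center $\theta_V$, put $\vol(V)=b^d\sqrt{\det\mc I(\theta_V)}$. Let $\rho_1=(1+3\eta)\rho$, and let $N$ be the power of two in $[n^d,2n^d)$.

The best packing need not be a lattice, and the metric varies with the parameter. We handle both difficulties by giving each cell many colors.

\begin{lemma}
\label{lem:color}
The cells can be given color sets $\mc C(V)\subset\{1,\dots,N\}$ with
\[
|\mc C(V)|\ge(1-\eta)^2N\delta_d\vol(V)/\rho_1^d,
\]
so that distinct cells meeting a common ellipsoid $\mc S(\psi)$ share no color.
\end{lemma}
\begin{proof}
Take a periodic set $\Lambda$ with minimum distance at least $2$ and with $\delta>(1-\eta)\delta_d$ points per unit volume. Let $U$ be uniform on its period cube. Independently, take a uniformly shifted grid of cubical blocks of side $\sqrt\rho$. In each block $B$ whose center $\theta_B$ lies in $\Theta^+$, keep the points of
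\[
\rho_1\,\mc I(\theta_B)^{-1/2}(\Lambda+U)
\]
that are in $B$ and farther than $\rho^{3/4}$ from its boundary. Let $\mc Z$ be the set of all kept points.

A given point of a cell is farther than $\rho^{3/4}$ from the boundary of its block with probability $1-O(\rho^{1/4})$, and the center of that block lies in $\Theta^+$. Averaging over $U$ and then over the grid gives
\begin{equation}
\E|\mc Z\cap V|=(1+o(1))\,\delta\vol(V)/\rho_1^d.
\label{eq:intensity}
\end{equation}

Two points of $\mc Z$ within $O(\rho)$ of $\psi$ must lie in the same block. Their distance in the norm $\|\cdot\|_\psi$ is then at least $(2-o(1))\rho_1$. The union of the cells meeting $\mc S(\psi)$ has diameter at most $2(1+2\eta)\rho+o(\rho)$ in this norm, so it contains at most one point of $\mc Z$. In particular, \eqref{eq:intensity} is the probability that $\mc Z$ meets $V$. This probability is at least $cL^{-d/4}\ge cn^{-d/4}$.

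Take independent copies $\mc Z_1,\dots,\mc Z_N$, and let $\mc C(V)=\{i:\mc Z_i\cap V\ne\emptyset\}$. The separation property always holds. By the Chernoff bound, the size requirement fails for a given cell with probability at most $\exp(-cn^{3d/4})$. Hence some realization satisfies it for all cells.
\end{proof}

Next, we bound the maximized likelihood in a cell:
\begin{equation}
\sum_{x\text{ regular},\ \hat\theta_x\in V}\mu_{\hat\theta_x}(x)\le(1+o(1))\Big(\frac n{2\pi}\Big)^{d/2}\vol(V).
\label{eq:shtarkov}
\end{equation}
To see this, let $b'=\rho L^{-1/3}$, so that $b'=o(b)$ and $b'\sqrt n\to\infty$. Let $V'$ be the cube of side $b+2b'$ centered at $\theta_V$. For each $x$ in the sum, integrating~\eqref{eq:gauss} over the ball of radius $b'$ around $\hat\theta_x$ gives
\[
\int_{V'}\mu_\phi(x)\,d\phi\ge(1-o(1))\,\mu_{\hat\theta_x}(x)\,(2\pi/n)^{d/2}\det\mc I(\theta_V)^{-1/2}.
\]
The left sides sum over $x$ to at most $(b+2b')^d$, which proves~\eqref{eq:shtarkov}.

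We can now describe the code. Put
\[
\alpha=p_e-e^{-(1+\eta)L}\ge0,\qquad
M=\frac1{(1-\eta)^3\delta_d}\Big(\frac{n\rho_1^2}{2\pi}\Big)^{d/2}.
\]
Note that $M\to\infty$. From each type class $T$, discard $\lfloor\alpha|T|\rfloor$ sequences. Discarded and irregular sequences receive the interval $[0,1)$, that is, the empty word. Every other sequence is called \emph{active} and receives an interval of length $\mu_{\hat\theta_x}(x)/M$, placed as follows.

Identify color $i$ with the slot $[(i-1)/N,i/N)$. For each cell $V$ separately, place the intervals of the active sequences with $\hat\theta_x\in V$ side by side in the slots of $\mc C(V)$. Move to a new slot when the next interval does not fit. By~\eqref{eq:shtarkov} and Lemma~\ref{lem:color}, the total length is at most $(1-\eta+o(1))|\mc C(V)|/N$. Each interval has length at most $e^{-cn}=o(1/N)$, so all of them fit.

Let $G_y$ be the set of active $x$ with $\hat\theta_x\in\mc S(\hat\theta_y)$. Two members of $G_y$ from the same cell have disjoint intervals by construction. Two members from different cells use different slots by Lemma~\ref{lem:color}. So this is a code. Sequences of the same type are equiprobable, so $X$ is discarded with probability at most $\alpha$. By Lemma~\ref{lem:tail}, the code is admissible.

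The quantity $-\ell_x(\hat\theta_x)$ lies in $[0,Cn]$ and is constant on each type class. Rounding $\alpha|T|$ affects one sequence per type, and these have total probability at most $n^Ce^{-cn}$. Lemma~\ref{lem:basic}(a),(e) therefore give
\begin{align*}
\E_\theta l(X)&\le(1-\alpha)\E_\theta[-\ell_X(\hat\theta_X)]+\ln M+o(1)\\
&=H_n(\theta)-\frac d2+\ln M-np_eh(\theta)+o(1).
\end{align*}
Here we used $\alpha\to0$ and $n(p_e-\alpha)\le n^{-\eta}$. Since $n\rho^2=2(1+n/m)L$,
\[
\ln M-\frac d2=\frac d2\ln\Big(1+\frac nm\Big)+\frac d2\ln\frac L{\pi e}-\ln\delta_d+d\ln(1+3\eta)-3\ln(1-\eta).
\]
As $\eta$ is arbitrary, $\limsup\xi_n\le0$.

For a binary code, round the length of each interval down to a power of two. Within each slot, place the intervals of a given cell in decreasing order of length. The slots are dyadic, so the new intervals are dyadic. This costs less than one bit. \qed

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:main}}
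The following local bound is used for both theorems.

\begin{lemma}
\label{lem:converse}
Fix $K\ge1$ and $\eta\in(0,1)$. Suppose that
\[
Q=\theta_0+\mc I(\theta_0)^{-1/2}[-K\rho/2,K\rho/2]^d\subset\Theta,
\]
where $\theta_0$ may depend on $n$. Then every admissible code satisfies
\[
\sup_{\theta\in Q}R_n(l,\theta)\ge\frac d2\ln\frac{n\rho^2}{2\pi e}+\ln\frac{K^d}{\nu(K/(1-\eta))}-np_eh(\theta_0)-O(np_e\rho)-o(1).
\]
\end{lemma}
\begin{proof}
Change coordinates linearly so that $\mc I(\theta_0)$ is the identity. Draw $\theta$ uniformly from the cube $Q$. Let $\bar\mu$ be the marginal law of $X$, and let $w(\theta|x)$ be the posterior density. Define
\[
\varepsilon(x)=\Pr\{x\notin G_Y\mid X=x\},\qquad\tau=e^{-(1-\eta)L},\qquad\beta=L^{1/4}/\sqrt n.
\]
Admissibility gives $\sum_x\bar\mu(x)\varepsilon(x)\le p_e$.

By~\eqref{eq:A}, there is a constant $A'$ such that $t_{\theta_0}(X)\le A'\rho$ with probability $1-O(n^{-3})$. Call $x$ \emph{typical} if this inequality holds and $\hat\theta_x$ is within $\beta$ of $Q$. By Lemma~\ref{lem:basic}(a),(d), $X$ is atypical with probability
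\[
\zeta\le Ce^{-c\sqrt L}=o(1/\ln n).
\]
For typical $x$, \eqref{eq:gauss} gives $\int_Q\mu_\phi(x)\,d\phi\le Cn^{-d/2}\mu_{\hat\theta_x}(x)$. Hence, for $\theta\in Q$,
\begin{equation}
w(\theta|x)\ge c\,n^{d/2}\exp\Big(-\frac n2(1+O(\rho))|\theta-\hat\theta_x|^2\Big).
\label{eq:post}
\end{equation}
Let $Q^-$ be the cube obtained by moving each face of $Q$ inward by $n^{-1/2}$. Let $\bar\theta_x$ be the point of $Q^-$ nearest to $\hat\theta_x$. For typical $x$ we have $|\bar\theta_x-\hat\theta_x|\le2\beta$.

\emph{Step 1: Reliable sequences with overlapping intervals form a packing.}
Let $x\ne x'$ be typical, with overlapping intervals and $|\bar\theta_x-\bar\theta_{x'}|\le2(1-\eta)\rho$. We claim that $\max\{\varepsilon(x),\varepsilon(x')\}>\tau$.

No $G_y$ contains both sequences, so the sets $F=\{y:x\notin G_y\}$ and $F'=\{y:x'\notin G_y\}$ cover $\mc A^m$. Let $\phi=(\bar\theta_x+\bar\theta_{x'})/2$. For each $z$ with $|z|\le n^{-1/2}$, one of $F,F'$ has $\mu_{\phi+z}$-probability at least $1/2$. By symmetry, assume that $\mu_{\phi+z}(F)\ge1/2$ for all $z$ in a subset $\mc B$ of this ball having at least half its volume. Put
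\[
\psi=\frac{n\bar\theta_x+m\phi}{n+m}\in Q^-.
\]
Then
\begin{equation}
\frac n2|\psi-\bar\theta_x|^2+\frac m2|\psi-\phi|^2=\frac r2|\phi-\bar\theta_x|^2\le(1-\eta)^2L.
\label{eq:split}
\end{equation}
For $z\in\mc B$ we have $\psi+z\in Q$ and $|\psi+z-\hat\theta_x|\le|\psi-\bar\theta_x|+3\beta$. Since $n\beta^2=\sqrt L$, \eqref{eq:post} and~\eqref{eq:split} give
\begin{equation}
w(\psi+z|x)\ge n^{d/2}\exp\Big(-\frac n2|\psi-\bar\theta_x|^2-o(L)\Big).
\label{eq:w}
\end{equation}

Now let $Y$ have law $\mu_{\phi+z}$. By Lemma~\ref{lem:basic}(c),
\[
\ell_Y(\psi+z)-\ell_Y(\phi+z)=(\psi-\phi)\cdot\nabla\ell_Y(\phi+z)-\frac m2|\psi-\phi|^2\big(1+O(t_{\phi+z}(Y)+\rho)\big).
\]
The first term on the right has mean zero and variance $O(m|\psi-\phi|^2)=O(L)$. By Chebyshev's inequality and~\eqref{eq:A}, outside a set of probability at most $1/4$, this term is at least $-L^{3/4}$ and $t_{\phi+z}(Y)\le A\rho$. Changing measure on the rest of $F$ gives
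\begin{equation}
\mu_{\psi+z}(F)\ge\frac14\exp\Big(-\frac m2|\psi-\phi|^2-o(L)\Big).
\label{eq:F}
\end{equation}
The set $\mc B$ has volume at least $cn^{-d/2}$. Combining~\eqref{eq:split}--\eqref{eq:F}, we obtain
\[
\varepsilon(x)\ge\int_{\mc B}w(\psi+z|x)\,\mu_{\psi+z}(F)\,dz\ge e^{-(1-\eta)^2L-o(L)}>\tau,
\]
which proves the claim.

\emph{Step 2: Two inequalities of Kraft type.}
Let $\mc X_1$ be the set of typical $x$ with $\varepsilon(x)\le\tau$. Let $\mc X_3$ be the set of $x$ with $\varepsilon(x)>1-n^{-2}$, and let $\mc X_2$ contain all remaining sequences. Write $\nu=\nu(K/(1-\eta))$.

By Step 1, each $u\in[0,1)$ lies in $J(x)$ for at most $\nu$ sequences $x\in\mc X_1$. Next, consider the sequences in $\mc X_2$ of one type whose intervals contain $u$. They all induce the same conditional law of $Y$. Under that law the events $\{x\in G_Y\}$ are disjoint, and each has probability at least $n^{-2}$. So there are at most $n^2$ such sequences. Integrating over $u$ gives
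\begin{equation}
\sum_{x\in\mc X_1}|J(x)|\le\nu,\qquad\sum_{x\in\mc X_2}|J(x)|\le n^C.
\label{eq:kraft}
\end{equation}

\emph{Step 3: The error budget.}
Put $p_i=\bar\mu(\mc X_i)$. Let $g$ be the probability of the typical part of $\mc X_2$, so that $p_2\le g+\zeta$. Admissibility implies
\begin{equation}
\tau g\le p_e,\qquad p_3\le p_e-\tau g+n^{-2}.
\label{eq:budget}
\end{equation}
We have $-\ln\bar\mu(x)\le Cn$ for every $x$, and $-\ln\bar\mu(x)\le nh(\theta_0)+Cn\rho$ when $t_{\theta_0}(x)\le A'\rho$. Apply the log-sum inequality with~\eqref{eq:kraft} on $\mc X_1$ and $\mc X_2$, and use $|J(x)|\le1$ on $\mc X_3$. This gives
\begin{align*}
\E\,l(X)-H(X)&=\sum_x\bar\mu(x)\ln\frac{\bar\mu(x)}{|J(x)|}\\
&\ge p_1\ln\frac{p_1}\nu+p_2\ln\frac{p_2}{n^C}-p_3\big(nh(\theta_0)+Cn\rho\big)-o(1).
\end{align*}
Now $p_1\ln p_1\ge-p_2-p_3$ and $p_2\ln p_2\ge-p_2\ln n-1/n$. With~\eqref{eq:budget} and $\zeta\ln n\to0$, it follows that
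\begin{equation}
\E\,l(X)-H(X)\ge-\ln\nu-np_eh(\theta_0)-O(np_e\rho)+g\,(\tau nh_{\min}-C\ln n)-o(1).
\label{eq:lminusH}
\end{equation}
If $p_e\ge1/n$, then $\tau n=n^\eta$ and the term containing $g$ is nonnegative. If $p_e<1/n$, then $g\le p_e/\tau=p_e^\eta\le n^{-\eta}$, and that term is at least $-o(1)$.

\emph{Step 4: The information about the parameter.}
By Lemma~\ref{lem:basic}(e), $\E|\theta-\hat\theta_X|^2=(d+o(1))/n$. The Gaussian bound on differential entropy then gives
\[
I(\theta;X)\ge d\ln(K\rho)-\frac d2\ln\frac{2\pi e}n-o(1).
\]
The average of $R_n(l,\theta)$ over $Q$ equals $\E\,l(X)-H(X)+I(\theta;X)$. Adding the last bound to~\eqref{eq:lminusH} proves the lemma.
\end{proof}

To finish the proof of Theorem~\ref{thm:main}, take a minimizer of $h$ and a fixed ball inside $\Theta$. Shrink the ball toward the minimizer by a factor $C\rho$. By convexity it stays inside $\Theta$, and for large enough $C$ it contains a set $Q$ as in Lemma~\ref{lem:converse}. For this set, $h(\theta_0)=h_{\min}+O(\rho)$. Therefore
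\[
\xi_n\ge\ln\frac{\delta_dK^d}{\nu(K/(1-\eta))}-O(np_e\rho)-o(1).
\]
Any fixed $K$ and $\eta$ give $\xi_n\ge-O(1+np_e\rho)$. If $np_e\rho\to0$, let $n\to\infty$, then $K\to\infty$, and then $\eta\to0$. This gives $\liminf\xi_n\ge0$. \qed

\subsection{Proof of Theorem~\ref{thm:pf}}
Up to $O(1)$, the right side of~\eqref{eq:pf} is $\frac12\ln n+(d-1)\ln(\rho\sqrt n)$.

For the lower bound, take an admissible globally prefix-free code. We may assume that its redundancy is at most $d\ln n$ at every $\theta$, since otherwise there is nothing to prove. Put $\Delta=l(X)+\ell_X(\theta)$. Since $\sum_{x\in G_y}e^{-l(x)}\le1$ for every $y$,
\[
\Pr\nolimits_\theta\{\Delta<-\ln n\}\le p_e+1/n\le2/n.
\]
Also $\Delta\ge-Cn$ and $\E_\theta\Delta\le d\ln n$, so $\E_\theta|\Delta|=O(\ln n)$. Note that $n\rho\ge\sqrt n$. Markov's inequality and~\eqref{eq:A} show that $|l(X)-nh(\theta)|\le Cn\rho$ with probability $1-O(n^{-1/2}\ln n)$.

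Consequently, there is a constant $C_1$ with the following property. If $Q$ is as in Lemma~\ref{lem:converse} with $K=1$, then for every $\theta\in Q$ the length $l(X)$ falls, with probability $1-O(n^{-1/2}\ln n)$, in the window
\[
[\,nh(\theta_0)-C_1n\rho,\ nh(\theta_0)+C_1n\rho\,].
\]
Choose a segment in the interior of $\Theta$ on which $h$ is not constant. It contains at least $c_1/\rho$ points $\theta_0$ whose windows are disjoint, for some constant $c_1>0$. The distinct intervals of the code are disjoint. So for one of these windows, the distinct intervals with $-\ln|J|$ in the window have total length at most $\rho/c_1$.

Multiply the lengths of those intervals by $c_1/(2\rho)$, and the lengths of all others by $1/2$. The total is at most one, so the new intervals can be placed disjointly. With the same sets $G_y$, they form an admissible code with length function $l'$. Since $\ln(1/\rho)\le\ln n$, on the corresponding $Q$ we have
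\[
R_n(l',\theta)\le R_n(l,\theta)-\ln(1/\rho)+O(1).
\]
Lemma~\ref{lem:converse} gives $\sup_QR_n(l',\theta)\ge d\ln(\rho\sqrt n)-O(1)$. These two inequalities prove~\eqref{eq:pf}.

For the upper bound, the type $\hat P_x$ is a point of the lattice $n^{-1}\mathbb Z^d$. Partition $\mathbb R^d$ into cubes of side $\rho$, and color them by their integer coordinates modulo a large constant. Then distinct cubes within $2A\rho$ of a common point have different colors. A flag bit marks irregular sequences, for which nothing else is sent. A regular $x$ is described by three fields:
\begin{itemize}
\item the color of the cube containing $\hat P_x$;
\item the integer $j=\lceil nh(\hat P_x)\rceil$;
\item the index of $x$ among the regular sequences with the same cube and the same $j$.
\end{itemize}
The first two fields have fixed length $\ln n+O(1)$.

Near $\Theta$ the gradient of $h$ is bounded away from zero, because the uniform distribution is excluded. So on each relevant cube, some partial derivative of $h$ has constant sign and modulus at least $c$. Each lattice line in that direction contains $O(1)$ types in the cube with a given $j$. The cube therefore contains $O((n\rho)^{d-1})$ such types. By Stirling's formula, each of their classes has $O(n^{-d/2}e^j)$ members. Hence the third field can be given a length that depends only on $j$ and equals
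\[
j+(d-1)\ln(n\rho)-\tfrac d2\ln n+O(1).
\]
The resulting code is globally prefix-free. By concavity, $\E_\theta j\le H_n(\theta)+1$, so its redundancy is at most $\frac12\ln n+(d-1)\ln(\rho\sqrt n)+O(1)$. Let $G_y$ consist of the regular $x$ with $|\hat P_x-\hat P_y|\le2A\rho$. Within $G_y$ the color identifies the cube, so codewords are distinct. By~\eqref{eq:A}, the error probability is at most $Ce^{-3L}\le p_e$. \qed

\subsection{Proof of Proposition~\ref{prop:simplex}}
\label{sec:simplex}
Here $L=\ln(1/p_e)$, with $L=\rho=\infty$ if $p_e=0$. The claim is that the redundancy equals $d\ln(\sqrt n\min\{1,\rho\})+O(1)$.

For the upper bound with $\rho\ge1$, use the Krichevsky-Trofimov code. It makes no errors and has redundancy at most $\frac d2\ln n+O(1)$ on the whole simplex~\cite{KT}.

Suppose that $\rho<1$. Map each sequence to the vector $\sqrt{\hat P_x}\in\mathbb R^{d+1}$ of square roots of its letter frequencies. For $k\in\{n,m\}$ we have $k\rho^2\ge\max\{2L,\ln(k+1)\}$, because $n\rho^2\ge2L$ and $m\rho^2=2L(1+m/n)$. The squared distance $|\sqrt{\hat P_x}-\sqrt{P_\theta}|^2$ is at most the divergence $D(\hat P_x\|P_\theta)$. By the method of types, for a sequence of length $k$ it exceeds $(d+2)\rho^2$ with probability at most
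\[
(k+1)^{d+1}e^{-(d+2)k\rho^2}\le e^{-2L}\le p_e/2.
\]
Let $G_y$ consist of the $x$ with $|\sqrt{\hat P_x}-\sqrt{\hat P_y}|\le2\sqrt{d+2}\,\rho$. The error probability is then at most $p_e$. Partition $\mathbb R^{d+1}$ into cubes of side $\rho$. Color them with a constant number of colors, as above, so that the color identifies the cube within each $G_y$.

By Stirling's formula, the type class with letter counts $n_1,\dots,n_{d+1}$ has maximized probability at most $C\sqrt n\prod_i(n_i+1)^{-1/2}$. Group the types in a cube by the position of a largest count. That count is at least $n/(d+1)$ and is determined by the others. Each other $\sqrt{n_i}$ ranges over an interval of length $\rho\sqrt n\ge1$, on which $\sum(n_i+1)^{-1/2}=O(\rho\sqrt n)$. So the maximized likelihoods in a cube sum to $O((\rho\sqrt n)^d)$. Give the colors equal slots in $[0,1)$. In the slot of each cube, place disjoint intervals of lengths $c(\rho\sqrt n)^{-d}\max_\phi\mu_\phi(x)$. The redundancy is at most $d\ln(\rho\sqrt n)+O(1)$.

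Suppose that the lower bound fails. Then the deficit tends to infinity along some sequence of triples $(n,m,p_e)$, and necessarily $n\to\infty$. Restricting the family to a fixed ball in the interior of the simplex can only reduce the redundancy. Theorem~\ref{thm:main} therefore rules out any subsequence with $\rho\to0$. So $\rho$ is bounded below, and
\[
\omega_n=\tfrac d2\ln n-\RD\to\infty.
\]
Increase $p_e$ continuously to $1/n$, and then increase $m$ in unit steps. Neither operation increases the redundancy. In the process $\rho$ falls below $n^{-1/4}$, with jumps of at most a factor $\sqrt2$. Stop when it is within a factor $\sqrt2$ of $\max\{e^{-\omega_n/(2d)},n^{-1/4}\}$. Theorem~\ref{thm:main} applies to the new triples and gives $\RD\ge\frac d2\ln n-\omega_n/2-O(1)$. This contradicts $\omega_n\to\infty$. \qed

\section{Conclusion}
\label{sec:conclusion}
We determined the average minimax redundancy of UC-DIS up to $o(1)$, with real-valued lengths, for smooth positive Markov families on compact convex parameter sets, when $p_e$, $\rho$ and $np_e\rho$ vanish. Its constant term is given by the optimal sphere packing density in the dimension of the parameter. We also obtained the redundancy up to $O(1)$ for $p_e\le1/n$ in two further memoryless settings: the whole simplex, and globally prefix-free codes with $\rho\to0$ on parameter sets that avoid the boundary and the uniform distribution. The constant terms in these two settings remain open, as does the case where $d$ grows with $n$.

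\end{document}
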